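\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\bf R}}
\newcommand{\Pri}{{\cal P}}
\newcommand{\aco}{\overline{\rm aco}\,}
\newcommand{\Note}{\noindent{\bf Note: }}

\begin{document}
\setlength{\parskip}{.12in}

\title{Smoothness, Detectability, and Full Surplus Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a continuum of types, the condition of McAfee and Reny (1992) lets a designer extract virtually all surplus, but not necessarily all of it. We study when extraction is exact, for risk neutral agents with types in a cube. If beliefs are $C^2$ in the type, then every $C^2$ surplus can be fully extracted with bounded payments if and only if no nonzero combination of drift, diffusion, and jumps in the type leaves expected beliefs unchanged. This condition describes exactly the $C^2$ interior of the McAfee--Reny condition. Among positive $C^r$ common prior densities (little H\"older densities for fractional $r$), it holds on an open and dense set if $r\geq 2$, and on a prevalent set if $2<r<\infty$. For these priors, every decision rule in every smooth quasilinear environment is Bayesian implementable with no rents. Both thresholds are sharp, already in the private values auction. In particular, for $r<2$ and a residual set of $C^r$ priors, no optimal auction exists.
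\end{abstract}

\section{Introduction}

Private information earns no rent if a designer can test it against something else she observes. With finitely many types this idea has an exact form. Cr\'emer and McLean (1985, 1988) show that all surplus can be taken from risk neutral agents whose beliefs satisfy convex independence. This condition holds for generic beliefs as long as there are at least as many states as types.

The standard models of auctions and screening have a continuum of types, and for these the general theory concerns approximation. McAfee and Reny (1992) show that an extension of convex independence, probabilistic independence, characterizes \emph{virtual} extraction, in which each type keeps at most $\varepsilon$. Gizatulina and Hellwig (2017) show that this condition is topologically generic. These results identify the supremum of revenue. They do not say whether a mechanism attains it, or whether payments stay bounded as $\varepsilon$ vanishes.

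Lopomo, Rigotti, and Shannon (2021) show that the distinction matters. Full extraction requires every type to be \emph{detectable}: some bet must be fair for that type and unfavorable for all others. They give an example in which probabilistic independence holds and detectability fails. They also stress that the gap obscures the relation between the finite and infinite models, and that a designer who settles for virtual extraction might not learn agents' types. Their example leaves open which beliefs permit full extraction, and whether such beliefs are the rule or the exception.

We take up both questions for types in a cube of any dimension. Our first result, Theorem 2, is a characterization for beliefs that are twice continuously differentiable in the type. Probabilistic independence says that no random jump away from a type leaves expected beliefs unchanged. With a continuum of types, jumps can be made small and frequent, and in the limit they also produce drift and diffusion. We say that \emph{L\'evy independence} holds if no nonzero combination of the three leaves expected beliefs unchanged. This condition is equivalent to each of the following:
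\begin{itemize}
\item every $C^2$ surplus can be fully extracted with bounded payments;
\item for every $C^2$ surplus, Cr\'emer--McLean contracts can be chosen with a common bound on all finite sets of types;
\item probabilistic independence survives all small $C^2$ perturbations of beliefs.
\end{itemize}
Thus virtual extraction is robust precisely when it can be made exact. Our contracts are portfolios of finitely many fixed bets and give strict incentives, so the designer obtains the agent's information along with his surplus.

Our second result is that the Cr\'emer--McLean theorem holds without approximation for generic smooth priors. Consider two or more agents with types in the same cube and a positive common prior density of class $C^r$, where $C^r$ denotes the closure of the smooth functions in the H\"older norm of finite order $r$. L\'evy independence holds for every agent on an open and dense set of priors if $r\geq 2$. If $r>2$ this set is also prevalent, the infinite-dimensional analogue of having full measure (Theorem 4). For any such prior, every decision rule is strictly Bayesian implementable with bounded payments and zero rents (Theorem 3). Values can be interdependent and the rule can be discontinuous. We need only that utilities are quasilinear and uniformly $C^2$ in the agent's own type.

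Our third result, Theorem 5, is that both thresholds are sharp in the private values auction. For every $r<2$ and a residual set of $C^r$ priors, the seller can approach the full surplus but cannot attain it, even with unbounded payments. For $r\leq 2$, attaining it with bounded payments is not prevalent. So an optimal auction exists for a topologically generic $C^2$ density, and fails to exist for a topologically generic $C^1$ density.

Sufficient conditions for exact extraction with a continuum of types go back to Riordan and Sappington (1988) and McAfee and Reny (1992). Contracts that combine a linear term with a quadratic penalty appear in models with additive noise, such as Caillaud, Guesnerie, and Rey (1992). Rahman (2012) uses duality to study extraction on arbitrary type spaces, and the idea of bounding the gain from a deviation by its detectability, inequality (\ref{gain}) below, is his. Our characterization identifies the limiting deviations that make such a bound fail. They have the form of the operators in Courr\`ege's (1965) theorem on the maximum principle. Miller, Pratt, Zeckhauser, and Johnson (2007) implement arbitrary decision rules with multidimensional continuous types in an approximate sense; unlike us, they also balance the budget.

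The genericity theorems of Chen and Xiong (2013) and Gizatulina and Hellwig (2017) are topological and concern virtual extraction. Heifetz and Neeman (2006) use the measure-theoretic notion and reach a negative conclusion on the universal type space. We keep the type space fixed, as in the standard model, and obtain exact extraction in both senses when $r>2$.

Section 2 collects analytic tools, and section 3 describes the model. Section 4 introduces L\'evy independence and proves the characterization. Section 5 contains the results on genericity. Section 6 gives an application to a designer who is unsure of agents' beliefs. Two longer proofs are in the appendix.

\section{Preliminaries}

We first fix some function spaces and notions of genericity. The letter $C$ in estimates denotes a constant that can change from line to line.

For a cube $\Theta$ and $0\leq r<\infty$, let $C^r(\Theta)$ be the closure of $C^\infty(\Theta)$ in the usual $C^r$ norm, which is a H\"older norm when $r$ is not an integer. For integer $r$ this is the space of all $r$ times continuously differentiable functions. We use the standard interpolation inequality in the following form. If $g$ is smooth, $0<h\leq 1$, and $k\geq r$ is an integer, then
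\begin{equation}\label{interp}
\Vert D^l g\Vert_\infty\leq a h^{-l}\ \mbox{ for } l=0,\ldots,k
\quad\Longrightarrow\quad \Vert g\Vert_{C^r}\leq Cah^{-r}.
\end{equation}
Let $C^r_0$ and $C^r_1$ be the sets of functions in $C^r(\Theta)$ with integral $0$ and $1$, respectively. A set is \emph{residual} if it contains a countable intersection of open dense sets. The next definition follows Hunt, Sauer, and Yorke (1992).

\begin{definition}
A set ${\cal B}\subseteq C^r_1$ is \emph{shy} if there are a Borel set ${\cal B}'\supseteq{\cal B}$ and a random element $g$ of $C^r_0$, with compactly supported distribution, such that $\Pr(f+g\in{\cal B}')=0$ for every $f\in C^r_1$. A subset of an open set $\Pri\subseteq C^r_1$ is \emph{prevalent} in $\Pri$ if its complement in $\Pri$ is shy.
\end{definition}

\Note If ${\cal B}$ contains a translate of every compact subset of some ball in $C^r_0$, then ${\cal B}$ is not shy. This is because the distribution of $g$ gives positive mass to compact sets of arbitrarily small diameter. In particular, prevalent sets are dense.

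Next, let $T=[0,1]^d$, and write $s^1,\ldots,s^d$ for the coordinates of $s\in T$. For a Banach space $X$ and a $C^2$ map $\varphi:T\to X$, let $\Vert\varphi\Vert_{C^2}$ be the largest of the suprema of $\Vert\varphi\Vert$, $\Vert D\varphi\Vert$, and $\Vert D^2\varphi\Vert$. We index second order Taylor remainders by the compact set
\[
\Omega=\{(t,s,e)\in T\times T\times\R^d:\ |e|=1,\ s-t=|s-t|e\}.
\]
Let $\Omega_t$ be the set of points of $\Omega$ with first component $t$. For $\omega=(t,s,e)\in\Omega$, set
\[
R_\omega\varphi=\int_0^1(1-u)\,D^2\varphi(t+u(s-t))[e,e]\,du.
\]
Then $R_\omega\varphi$ is continuous in $\omega$, and $\Vert R_\omega\varphi\Vert\leq\Vert\varphi\Vert_{C^2}$. If $s=t$, then $R_\omega\varphi=\frac12D^2\varphi(t)[e,e]$. If $s\neq t$, Taylor's formula gives
\begin{equation}\label{taylor}
R_\omega\varphi=\frac{\varphi(s)-\varphi(t)-D\varphi(t)(s-t)}{|s-t|^2}.
\end{equation}

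Finally, for a subset $Z$ of a Hilbert space, $\aco Z$ is the closed convex hull of $Z\cup(-Z)$, and ${\cal N}(Z,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ that cover $Z$.

\section{Set-up and Extraction Notions}

We start from the reduced form used by McAfee and Reny (1992) and Lopomo, Rigotti, and Shannon (2021). An agent has a type $t\in T=[0,1]^d$, and payments can depend on a state $x$ in a compact metric space $S$. Type $t$ has surplus $v(t)$ and belief $\pi(t)\in\Delta(S)$. We regard $\Delta(S)$ as a subset of the space ${\cal M}(S)$ of finite signed Borel measures with the total variation norm. Continuity and differentiability of $\pi$ refer to this norm.

A \emph{contract} is a bounded Borel function $c:S\to\R$. We write $\eta\cdot c=\int c\,d\eta$ for $\eta\in{\cal M}(S)$, and identify real numbers with constant contracts.

\begin{definition}
A menu of contracts $\{c(t):t\in T\}$ \emph{fully extracts} $v$ if for all $s,t\in T$,
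\[
\pi(t)\cdot c(t)=v(t)\qquad\mbox{and}\qquad\pi(s)\cdot c(t)\geq v(s).
\]
The menu is \emph{bounded} if $\sup_t\Vert c(t)\Vert_\infty<\infty$. Full extraction on a subset $T'\subseteq T$ is defined by restricting $s$ and $t$ to $T'$.
\end{definition}

\Note Some regularity of $v$ beyond continuity is unavoidable. Full extraction implies $v(s)-v(t)\leq\Vert c(t)\Vert_\infty\Vert\pi(s)-\pi(t)\Vert$. For any continuous $\pi$, this fails near $t$ when $v(s)=|s-t|+\Vert\pi(s)-\pi(t)\Vert^{1/2}$.

\begin{definition}
Beliefs satisfy \emph{probabilistic independence} if, for each $t\in T$, the only $\mu\in\Delta(T)$ with $\int\pi(s)\,\mu(ds)=\pi(t)$ is the point mass at $t$.
\end{definition}

We will use the virtual extraction theorem of McAfee and Reny (1992), in the form given by Lopomo, Rigotti, and Shannon (2021, Theorems 2 and 7).

\begin{theorem}
Let $\pi$ be continuous and satisfy probabilistic independence. For each continuous $v$ and each $\varepsilon>0$ there are $c_1,\ldots,c_k\in C(S)$ such that $0\leq v(t)-\min_j\pi(t)\cdot c_j\leq\varepsilon$ for all $t\in T$.
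\end{theorem}

For the results on genericity, beliefs come from a common prior. There are $n\geq2$ agents, each with a type in $T$, and $\Theta=T^n$. Let $\Pri^r$ be the set of strictly positive probability densities in $C^r(\Theta)$, an open subset of $C^r_1$. For agent $i$ the state is the profile $x\in S=T^{n-1}$ of the other types, and we write a full profile as $(s,x)$. Given $f\in\Pri^r$, his marginal density and beliefs are
\[
f_i(s)=\int f(s,x)\,dx,\qquad\pi_i(s)(dx)=\frac{f(s,x)}{f_i(s)}\,dx.
\]
If $r\geq2$, then $\pi_i$ is $C^2$ and depends continuously on $f$ in the $C^2$ norm.

A \emph{smooth environment} consists of a measurable set of outcomes $O$ and measurable utilities $u_i:O\times\Theta\to\R$ such that the functions $u_i(o,\cdot,x)$ of the agent's own type form a bounded subset of $C^2(T)$. A \emph{decision rule} is a measurable map $q:\Theta\to O$. Given payments $p_i:\Theta\to\R$, the interim utility of type $s$ from reporting $t$ is
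\[
U_i(s,t)=\int\big[u_i(q(t,x),s,x)-p_i(t,x)\big]\,\pi_i(s)(dx).
\]

\begin{definition}
A prior \emph{permits full extraction} if, for every smooth environment and every decision rule, there are bounded measurable payments such that $U_i(s,t)\leq U_i(s,s)=0$ for all $i$ and all $s,t\in T$.
\end{definition}

The leading case is the sale of one object to bidders with private values, where the value of type $s$ is $s^1$. An \emph{auction} consists of measurable winning probabilities $q_i\geq0$ with $\sum_iq_i\leq1$, and measurable payments with each $p_i(t,\cdot)$ integrable, such that
\[
U_i(s,t)=\int\big[s^1q_i(t,x)-p_i(t,x)\big]\,\pi_i(s)(dx)
\]
satisfies $U_i(s,s)\geq\max\{0,U_i(s,t)\}$ for all $i,s,t$. Its \emph{revenue} is the expected sum of interim payments. Let $W(f)$ be the expected highest value. Revenue is at most $W(f)$, with equality exactly when the allocation is efficient almost everywhere and almost every type has zero rent $U_i(s,s)$. If $f$ permits full extraction, then an auction with bounded payments attains $W(f)$.

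\section{L\'evy Independence and Full Extraction}

Throughout this section $\pi$ is $C^2$. Suppose types $s_1,\ldots,s_k\neq t$ imitate type $t$, with weights $w_j\geq0$. The effect on any quantity $\varphi$ that depends on the type is
\[
L\varphi=\sum_jw_j\big(\varphi(s_j)-\varphi(t)\big).
\]
We call such an $L$ a \emph{finite deviation} at $t$. Here $Lv$ is the gain from the deviation, and $L\pi$ is the trace it leaves in the distribution of states. Convex independence says that every nonzero finite deviation leaves a trace. When the $s_j$ can approach $t$ while the weights grow, we must also consider the following limits.

\begin{definition}
A \emph{L\'evy deviation} at $t\in T$ is given by a vector $b\in\R^d$, a symmetric positive semidefinite matrix $A$, and a Borel measure $\nu\geq0$ on $T\setminus\{t\}$ with $\int|s-t|^2\nu(ds)<\infty$. It acts on $C^2$ maps $\varphi:T\to X$ by
\[
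L\varphi=D\varphi(t)b+\frac12\sum_{j,k}A_{jk}\partial_j\partial_k\varphi(t)+\int\big[\varphi(s)-\varphi(t)-D\varphi(t)(s-t)\big]\,\nu(ds).
\]
Beliefs satisfy \emph{L\'evy independence} if $L\pi\neq0$ for every nonzero L\'evy deviation $L$ at every $t\in T$.
\end{definition}

\Note The three terms are the drift, diffusion, and jump parts of the generator of a L\'evy process. Given $\mu\in\Delta(T)$, take $A=0$, $b=\int(s-t)\,\mu(ds)$, and $\nu=\mu$ on $T\setminus\{t\}$. Then $L\varphi=\int\varphi\,d\mu-\varphi(t)$. Thus L\'evy independence implies probabilistic independence.

It is convenient to merge the last two terms. Write $A=\sum_ka_ke_ke_k^\top$ with $a_k\geq0$ and $|e_k|=1$. Let $m$ be the measure on $\Omega_t$ that has mass $a_k$ at $(t,t,e_k)$ and equals $|s-t|^2\nu(ds)$ on the points with $s\neq t$. Then
\begin{equation}\label{rep}
L\varphi=D\varphi(t)b+\int_{\Omega_t}R_\omega\varphi\ m(d\omega).
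\end{equation}
Conversely, (\ref{rep}) defines a L\'evy deviation for every $b$ and every finite measure $m\geq0$ on $\Omega_t$. Let $\rho_t(s)=|s-t|^2$. Since $Ls^j=b^j$ and $L\rho_t=m(\Omega_t)$, a L\'evy deviation at $t$ that vanishes on the coordinate functions and on $\rho_t$ is zero.

\noindent{\bf Example 1: } Let $d=1$ and let $S$ have three elements. Suppose that, in suitable affine coordinates on $\Delta(S)$, $\pi(t)=(u,u^4)$ where $u=t-\frac12$. This curve is strictly convex, so every type is detectable and probabilistic independence holds. But $\pi''(\frac12)=0$, so a diffusion at $t=\frac12$ leaves no trace. Accordingly $v=u^2$ cannot be fully extracted. The expected cost of any contract has the form $c_0+c_1u+c_2u^4$, and no such function touches $u^2$ from above at $u=0$.

The counterexample of Lopomo, Rigotti, and Shannon (2021) involves the other two terms. There the tangent to the curve of beliefs at one endpoint passes through the other endpoint, and a jump between the endpoints is hidden by a drift. \hfill$\diamondsuit$

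To show that failures of L\'evy independence are the only obstruction, we first construct bets for each type. Some adjust the slope of the expected cost, and one detects the type with a quadratic margin.

\begin{lemma}
Suppose L\'evy independence holds. There are a finite-dimensional subspace $Y\subseteq C(S)$, containing the constants, and continuous maps $y_1,\ldots,y_d,z:T\to Y$ such that for all $t\in T$, all $j,k$, and all $\omega\in\Omega_t$,
\begin{align*}
\pi(t)\cdot y_j(t)&=0,&\partial_k\pi(t)\cdot y_j(t)&={\bf 1}_{\{j=k\}},\\
\pi(t)\cdot z(t)&=0,&\partial_k\pi(t)\cdot z(t)&=0,&R_\omega\pi\cdot z(t)&\geq1.
\end{align*}
\end{lemma}
\begin{proof}
For each $t$ these conditions are preserved by convex combinations. By compactness of $T$ and a finite partition of unity, it is therefore enough to construct the maps near a given $t_0\in T$. Observe that the measures $\partial_k\pi(t)$ and $R_\omega\pi$ vanish on constants.

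Taking $m=0$ in (\ref{rep}) shows that $\partial_1\pi(t_0),\ldots,\partial_d\pi(t_0)$ are linearly independent. So there are $y_1^0,\ldots,y_d^0\in C(S)$ for which the matrix $M(t)_{kl}=\partial_k\pi(t)\cdot y^0_l$ is invertible at $t_0$, and hence near $t_0$. Set
\[
y_j(t)=\sum_l\big(M(t)^{-1}\big)_{lj}\big(y^0_l-\pi(t)\cdot y^0_l\big).
\]
These maps have the required properties.

The set $\{\int R_\omega\pi\ m(d\omega):m\in\Delta(\Omega_{t_0})\}$ is convex and weak$^*$ compact. By L\'evy independence it is disjoint from the span of the $\partial_k\pi(t_0)$, which is weak$^*$ closed. Separating the two sets and rescaling gives $z^0\in C(S)$ with $\partial_k\pi(t_0)\cdot z^0=0$ for all $k$ and $R_\omega\pi\cdot z^0\geq2$ for all $\omega\in\Omega_{t_0}$. Set
\[
z(t)=z^0-\pi(t)\cdot z^0-\sum_j\big(\partial_j\pi(t)\cdot z^0\big)y_j(t).
\]
The equalities for $z(t)$ hold by construction. The function $\omega=(t,s,e)\mapsto R_\omega\pi\cdot z(t)$ is continuous and is at least $2$ on $\Omega_{t_0}$. Since $\Omega$ is compact, it is at least $1$ on $\Omega_t$ for all $t$ near $t_0$.
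\end{proof}

\begin{lemma}
Suppose L\'evy independence holds. There is a constant $\kappa$ such that for every $t\in T$ and every $\varphi\in C^2(T)$ with $\Vert\varphi\Vert_{C^2}\leq N$, the contract
\[
c=\varphi(t)+\sum_j\partial_j\varphi(t)\,y_j(t)+(1+\kappa N)\,z(t)
\]
satisfies $\pi(t)\cdot c=\varphi(t)$ and $\pi(s)\cdot c\geq\varphi(s)+|s-t|^2$ for all $s\in T$.
\end{lemma}
\begin{proof}
Let $\kappa=1+\Vert\pi\Vert_{C^2}\sum_j\max_t\Vert y_j(t)\Vert_\infty$ and $\psi(s)=\pi(s)\cdot c-\varphi(s)$. By Lemma 1, $\psi(t)=0$, $D\psi(t)=0$, and $R_\omega\psi\geq(1+\kappa N)-\kappa N=1$ for all $\omega\in\Omega_t$. Now apply (\ref{taylor}).
\end{proof}

For the converse we need to know that every L\'evy deviation is a limit of finite ones.

\begin{lemma}
Let $L$ be a L\'evy deviation, $X$ a Banach space, and $\varphi:T\to X$ a $C^2$ map. There are finite deviations $L_k$, possibly at different types, with $L_k\varphi\to L\varphi$.
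\end{lemma}
\begin{proof}
Suppose first that $L$ is a deviation at an interior type $t$. Let $Z\subseteq X$ be the closed convex cone generated by $\{\varphi(s)-\varphi(t):s\in T\}$. Taking difference quotients shows that $D\varphi(t)b\in Z$ for every $b\in\R^d$. By (\ref{taylor}), $R_\omega\varphi\in Z$ for $\omega=(t,s,e)$ with $s\neq t$. Such points are dense in $\Omega_t$ because $t$ is interior. Thus $L\varphi\in Z$ by (\ref{rep}), which is the claim.

For general $t$, let $t^\circ$ be the center of $T$ and $h_\theta(s)=(1-\theta)s+\theta t^\circ$ for $0<\theta<1$. Then $L(\varphi\circ h_\theta)=L'\varphi$, where $L'$ is the L\'evy deviation at the interior type $h_\theta(t)$ given by $(1-\theta)b$, $(1-\theta)^2A$, and the image of $\nu$ under $h_\theta$. Since $\varphi\circ h_\theta\to\varphi$ in $C^2$ as $\theta\to0$, the claim follows from the first case.
\end{proof}

\begin{theorem}
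Let $S$ be a compact metric space and let $\pi:T\to\Delta(S)$ be $C^2$. The following are equivalent.
\begin{itemize}
\item[(i)] Beliefs satisfy L\'evy independence.
\item[(ii)] Every $v\in C^2(T)$ is fully extracted by some bounded menu.
\item[(iii)] For every $v\in C^2(T)$ there is $B<\infty$ such that, on every finite $T'\subseteq T$, $v$ is fully extracted by contracts bounded by $B$.
\item[(iv)] Every $C^2$ map $\pi':T\to\Delta(S)$ sufficiently close to $\pi$ in the $C^2$ norm satisfies probabilistic independence.
\end{itemize}
When these hold, the menu in (ii) can be chosen to be continuous in $t$, to lie in a finite-dimensional subspace of $C(S)$ that does not depend on $v$, and to satisfy $v(s)-\pi(s)\cdot c(t)\leq-|s-t|^2$ for all $s,t\in T$.
\end{theorem}
\begin{proof}
Lemma 2 with $\varphi=v$ shows that (i) implies (ii) and the last assertion. Clearly (ii) implies (iii).

Suppose (iii) holds, and fix $v$ and $B$. Let $L$ be a finite deviation at $t$, and let $T'$ consist of $t$ and the deviating types. Full extraction on $T'$ gives $Lv\leq L\pi\cdot c(t)$, so
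\begin{equation}\label{gain}
Lv\leq B\,\Vert L\pi\Vert.
\end{equation}
By Lemma 3 applied to $\varphi=(v,\pi)$, this inequality holds for every L\'evy deviation. Now let $L$ be a L\'evy deviation at $t$ with $L\pi=0$. Then $Lv\leq0$ for every $v\in C^2(T)$. Applying this to $v$ and $-v$ gives $L=0$. Thus (i) holds.

Next suppose (i) holds. For $L$ as in (\ref{rep}), Lemma 1 gives
\[
L\pi\cdot z(t)\geq m(\Omega_t)\qquad\mbox{and}\qquad|L\pi\cdot y_j(t)-b^j|\leq C\,m(\Omega_t).
\]
Hence $|b|+m(\Omega_t)\leq C_0\Vert L\pi\Vert$, with $C_0$ independent of $t$ and $L$. Also
\[
\Vert L\pi'-L\pi\Vert\leq\big(|b|+m(\Omega_t)\big)\Vert\pi'-\pi\Vert_{C^2}.
\]
So every $\pi'$ with $\Vert\pi'-\pi\Vert_{C^2}<1/C_0$ satisfies L\'evy independence, and (iv) follows.

Finally, suppose (i) fails, so that $L\pi=0$ for some $L\neq0$. Choose $p\in C^2(T)$ with $Lp=1$. By Lemma 3 there are finite deviations with $L_k\pi\to0$ and $L_kp\to1$. For large $k$ let $\gamma_k=L_k\pi/L_kp$, a signed measure of total mass zero, and define
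\[
\pi_k(s)=\frac{\pi(s)-p(s)\gamma_k+\Vert p\Vert_\infty|\gamma_k|}{1+\Vert p\Vert_\infty\Vert\gamma_k\Vert}.
\]
Then $\pi_k(s)\in\Delta(S)$, $\pi_k\to\pi$ in $C^2$, and $L_k\pi_k=0$. Since $L_k\neq0$, under $\pi_k$ the belief of some type is a convex combination of the beliefs of other types. Thus (iv) fails.
\end{proof}

\Note Offering a menu is essential. By the Arzel\`a--Ascoli theorem, the map $c\mapsto\pi(\cdot)\cdot c$ from contracts to $C^2(T)$ is a compact operator. So for every $C^2$ belief map, only a meager set of $v\in C^2(T)$ can be fully extracted by a single contract, which is the reduced form of dominant strategy extraction.

In Lemma 2 the function $\varphi$ is allowed to vary with the report $t$ in an arbitrary way. As a result we need not start from an incentive compatible mechanism.

\begin{theorem}
A prior $f\in\Pri^2$ permits full extraction if and only if $\pi_i$ satisfies L\'evy independence for each $i$. In that case, for every smooth environment and every decision rule, there are bounded measurable payments with $U_i(s,s)=0$ and $U_i(s,t)\leq-|s-t|^2$ for all $i,s,t$.
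\end{theorem}
\begin{proof}
If $f$ permits full extraction, then environments with one outcome and $u_i=v(s)$ give condition (ii) of Theorem 2 for $\pi_i$.

Conversely, fix a smooth environment, a decision rule $q$, and an agent $i$. For each report $t$ let
\[
\varphi_t(s)=\frac1{f_i(s)}\int u_i(q(t,x),s,x)f(s,x)\,dx.
\]
By dominated convergence $\varphi_t\in C^2(T)$, with $\Vert\varphi_t\Vert_{C^2}\leq N$ for some $N$ independent of $t$. Let $p_i(t,\cdot)$ be the contract given by Lemma 2 for $t$, $\varphi_t$, and $N$. Since $\varphi_t(s)$ is measurable in $t$ and $C^2$ in $s$, the coefficients $\varphi_t(t)$ and $\partial_j\varphi_t(t)$ are measurable in $t$. Thus $p_i$ is bounded and measurable. As $U_i(s,t)=\varphi_t(s)-\pi_i(s)\cdot p_i(t,\cdot)$, the result follows from Lemma 2.
\end{proof}

\noindent{\bf Example 2: } Let $S$ be a cube, and suppose $\pi(s)$ has density $a(s)k(x)\exp(s\cdot Mx)$, where $a$ and $k$ are smooth and positive and the matrix $M$ has rank $d$. Let $L$ be a L\'evy deviation at $t$ with $L\pi=0$. The analytic function $\theta\mapsto L(a(s)e^{s\cdot\theta})$ vanishes on $M(S)$, which has nonempty interior, so it vanishes identically. Differentiating at $\theta=0$ gives $L(ap)=0$ for every polynomial $p$. Taking $p=\rho_t$ gives $a(t)\,{\rm tr}\,A+\int a\rho_t\,d\nu=0$, so $A=0$ and $\nu=0$. Taking $p=s^j-t^j$ then gives $b=0$.

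Thus L\'evy independence holds. In particular, when $d=1$, a nondegenerate normal density conditioned on $\Theta$ permits full extraction unless some agent's type is independent of the profile of the others. \hfill$\diamondsuit$

\section{Genericity and Smoothness}

We now ask how large the set of priors permitting full extraction is. The first step is to restate a failure of L\'evy independence as a condition that is linear in the prior. Let
\[
\phi_0(s)=1,\qquad\phi_k(s)=s^k\ \ (k=1,\ldots,d),\qquad\phi_{d+1}(s)=|s|^2.
\]

\begin{lemma}
Let $f\in\Pri^2$ and $F(s)=f(s,\cdot)\in C(S)$. If $\pi_i$ violates L\'evy independence, then there are $t\in T$, $a\in\R$, and a L\'evy deviation $L$ at $t$ such that the operator $\Lambda\varphi=a\varphi(t)+L\varphi$ satisfies $\Lambda F=0$, and $\Lambda\phi_k\neq0$ for some $k$.
\end{lemma}
\begin{proof}
Let $L_0\neq0$ be a L\'evy deviation at $t$, given by $(b,A,\nu)$, with $L_0\pi_i=0$. Set $w=1/f_i$ and $\Lambda\varphi=L_0(w\varphi)$. Write $\varphi$ as its first order Taylor polynomial at $t$ plus a remainder. This shows that $\Lambda$ has the stated form, with diffusion matrix $w(t)A$ and jump measure $w(s)\nu(ds)$. The function $\Lambda F$ is the continuous density of $L_0\pi_i$, so it is zero.

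Multiplication by $w$ is a bijection of $C^2(T)$, so $\Lambda\neq0$. If $\Lambda$ vanished on every $\phi_k$, then $a=\Lambda\phi_0=0$, and $L$ would vanish on the coordinate functions and on $\rho_t$. This would give $\Lambda=0$.
\end{proof}

Lemma 4 suggests perturbing a prior by $\sum_k\phi_k(s)\xi_k(x)$. If L\'evy independence fails after the perturbation, then a nontrivial combination of the $\xi_k$ equals $\Lambda F$ for some $\Lambda$, where $F$ comes from the original prior. When that prior is a polynomial, all the functions $\Lambda F$ lie in one finite-dimensional space, which the $\xi_k$ can easily avoid.

Prevalence requires a single random perturbation that works for every prior, and in general the functions $\Lambda F$ span an infinite-dimensional space. The next lemma, proved in the appendix, shows that they still form a small set.

\begin{lemma}
Let $r>2$, $f\in C^r(\Theta)$, and $F(s)=f(s,\cdot)\in H=L^2(S)$. Set
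\[
G_t=\{F(t),\partial_1F(t),\ldots,\partial_dF(t)\}\cup\{R_\omega F:\omega\in\Omega_t\},\qquad Z=\bigcup_{t\in T}\aco G_t.
\]
Then $\log{\cal N}(Z,\varepsilon)=O\big(\varepsilon^{-2d/(2r+d)}\log(1/\varepsilon)\big)$ as $\varepsilon\to0$.
\end{lemma}

What matters is that the exponent $2d/(2r+d)$ is strictly less than $d/r$, the corresponding exponent for a ball of $C^r$ functions of $d$ variables.

\begin{theorem}
Let $n\geq2$ and $d\geq1$. For $2\leq r<\infty$, the set of priors that permit full extraction is open and dense in $\Pri^r$. For $2<r<\infty$, it is also prevalent in $\Pri^r$.
\end{theorem}
\begin{proof}
Let ${\cal B}_i$ be the set of $f\in\Pri^r$ for which $\pi_i$ violates L\'evy independence. By Theorem 3, the set in question is the complement of $\bigcup_i{\cal B}_i$. By part (iv) of Theorem 2, L\'evy independence is an open condition, so each ${\cal B}_i$ is closed in $\Pri^r$. It remains to prove prevalence for $r>2$. This implies density for $r>2$, and also for $r=2$ because $\Pri^3$ is dense in $\Pri^2$.

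We first construct the random perturbation. Here $S=[0,1]^{d'}$, where $d'=(n-1)d\geq d$. Choose a smooth $\psi$ with compact support in $(0,1)^{d'}$ such that $\int\psi=0$ and $\int\psi^2=1$. Let $\varepsilon_j=j^{-2}2^{-jr}$, and set
\[
\xi(x)=\sum_{j\geq1}\varepsilon_j\sum_{a\in\{0,\ldots,2^j-1\}^{d'}}\zeta_{ja}\,\psi(2^jx-a),
\]
where the $\zeta_{ja}$ are independent and uniform on $[-1,1]$. By (\ref{interp}), the $j$th term has $C^r$ norm at most $Cj^{-2}$. So $\xi$ has integral zero and takes values in a compact subset of $C^r(S)$.

Let $J=2^{jd'}$. We claim that for every $y\in H$,
\begin{equation}\label{ball}
\Pr\big(\Vert\xi-y\Vert_H\leq\varepsilon_j/5\big)\leq2^{-J}.
\end{equation}
To see this, condition on all terms but the $j$th. The $J$ functions $\sqrt J\,\psi(2^jx-a)$ are orthonormal. Projecting on their span shows that the event confines $(\zeta_{ja})_a$ to a ball of radius $\sqrt J/5$ in $\R^J$. Such a ball has volume less than $1$, while $[-1,1]^J$ has volume $2^J$. This proves (\ref{ball}).

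Let the $\xi_{ik}$ be independent copies of $\xi$, and define
\[
g(t_1,\ldots,t_n)=\sum_{i=1}^n\sum_{k=0}^{d+1}\phi_k(t_i)\,\xi_{ik}(t_{-i}).
\]
Then $g$ takes values in a compact subset of $C^r_0$. Fix $f\in C^r_1$ and $i$. We must show that $\Pr(f+g\in{\cal B}_i)=0$.

By Fubini's theorem we can condition on the terms of $g$ belonging to the other agents and absorb them into $f$. Let $F$ and $Z$ be as in Lemma 5 for the resulting function. If the perturbed prior is in ${\cal B}_i$, then Lemma 4 gives $\Lambda$ with
\[
\Lambda F+\sum_k(\Lambda\phi_k)\,\xi_{ik}=0,
\]
and we can scale $\Lambda$ so that $\max_k|\Lambda\phi_k|=1$. By (\ref{rep}), $-\Lambda F\in NZ$ for some integer $N$. So it suffices to show that for each $N$ the following event has outer probability zero:
\[
\sum_k\theta_k\xi_{ik}\in NZ\ \mbox{ for some }\theta\in\R^{d+2}\mbox{ with }\max_k|\theta_k|=1.
\]

Fix $j$, and cover $NZ$ by ${\cal N}(NZ,\varepsilon_j/10)$ balls of radius $\varepsilon_j/10$. The $\xi_{ik}$ are uniformly bounded in $H$. Hence there is a fixed list of at most $C\varepsilon_j^{-(d+2)}$ vectors with $\max_k|\theta_k|=1$ such that replacing any admissible $\theta$ by the nearest one in the list moves $\sum_k\theta_k\xi_{ik}$ by at most $\varepsilon_j/10$. On the event, the sum for some listed $\theta$ is within $\varepsilon_j/5$ of the center of one of the balls.

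For a given $\theta$ and a given center, choose $k$ with $|\theta_k|=1$, condition on the remaining $\xi_{il}$, and apply (\ref{ball}). The outer probability of the event is therefore at most
\[
C\varepsilon_j^{-(d+2)}\,{\cal N}(NZ,\varepsilon_j/10)\,2^{-2^{jd}}.
\]
By Lemma 5, $\log{\cal N}(NZ,\varepsilon_j/10)$ is at most a polynomial in $j$ times $2^{2rdj/(2r+d)}$, and this is $o(2^{jd})$. So the bound tends to zero as $j\to\infty$.
\end{proof}

Neither threshold in Theorem 4 can be improved, even if we ask only for the surplus in a private values auction.

\begin{theorem}
Let $n\geq2$ and $d\geq1$.
\begin{itemize}
\item[(i)] Let $0\leq r<2$. For a residual set of $f\in\Pri^r$, the supremum of revenue over auctions is $W(f)$, but in every auction almost every type that wins with positive probability earns a positive rent. For these priors no optimal auction exists.
\item[(ii)] Let $0\leq r\leq2$. The set of $f\in\Pri^r$ for which some auction with bounded payments has revenue $W(f)$ is not prevalent.
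\end{itemize}
\end{theorem}

The idea behind (i) is that a $C^r$ norm with $r<2$ does not control curvature on short intervals. On each short interval we can make beliefs move along a line at a decreasing speed. A type then has the same belief as a mixture of its neighbors whose average value is higher than its own.

\begin{proof}
We prove (i) here and (ii) in the appendix.

We start with the supremum. For each $i$ and $k$, consider the priors for which $\pi_i(t)=\int\pi_i\,d\mu$ for some $t\in T$ and $\mu\in\Delta(T)$ with $\int\rho_t\,d\mu\geq1/k$. They form a closed subset of $\Pri^r$, by compactness of $T\times\Delta(T)$. So the priors for which every $\pi_i$ satisfies probabilistic independence form a $G_\delta$ set. This set is dense, by Theorems 3 and 4 and the density of $\Pri^3$ in $\Pri^r$.

For such a prior, apply Theorem 1 to each bidder's rent in the second price auction. Run that auction, and in addition charge each bidder the contract that is cheapest for his reported type. Truthful reporting is optimal in both parts, and rents lie in $[0,\varepsilon]$. Thus revenue is at least $W(f)-n\varepsilon$.

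We turn to rents. Fix a bidder $i$. Given a prior, an auction, and an integer $N$, let
\[
E_N=\Big\{t\in T:\ U_i(t,t)=0,\ \int q_i(t,x)\,dx\geq\frac1N,\ \int|p_i(t,x)|\,dx\leq N\Big\}.
\]
These sets increase to the set of types that win with positive probability and earn no rent. It suffices to show that for each $N$ there is a dense open set of priors for which $E_N$ has Lebesgue measure at most $1/N$ in every auction.

Let $f$ be a smooth prior. Write the type of $i$ as $(u,w)$, where $u$ is the value and $w$ lists the other coordinates. Set
\[
a=\min f,\qquad K=1+\Vert\partial_uf\Vert_\infty,\qquad M=4N(K+1)/a.
\]
Divide $[0,1]$ into intervals of length $h$ with centers $u_j$. Let $I_j$ be the interval with center $u_j$ and length $(1-\frac1{2N})h$. Choose a smooth $\chi$, independent of $h$ and supported in $(-\frac12,\frac12)$, such that $\chi((u-u_j)/h)=1$ on $I_j$. Let $\lambda_j(u)=(u-u_j)-M(u-u_j)^2$, and let $f_h$ be the function
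\[
f(u,w,x)+\sum_j\chi\Big(\frac{u-u_j}h\Big)\Big[f(u_j,w,x)+\lambda_j(u)\,\partial_uf(u_j,w,x)-f(u,w,x)\Big],
\]
divided by its integral. By Taylor's formula, the derivatives of $f_h-f$ of order $l\leq2$ are $O(h^{2-l})$. Since $r<2$, (\ref{interp}) shows that $f_h\to f$ in $C^r$ as $h\to0$.

Take $h$ small enough that $f_h\geq a/2$, $|\partial_uf_h|\leq K$, and $\frac12\leq\lambda_j'\leq2$ on $I_j$. Let $\sigma=h/(8N)$, and consider any auction for any prior $\tilde f$ with
\begin{equation}\label{near}
\Vert\tilde f-f_h\Vert_\infty<\frac{\sigma^2}{2(1+N)}.
\end{equation}

We claim that for each $w$ and $j$, there are no $u_-<u_0<u_+$ in $I_j$, at distances at least $\sigma$ from each other, such that $(u_-,w)$, $(u_0,w)$, and $(u_+,w)$ all lie in $E_N$. Suppose there were. Choose positive weights $\alpha_\pm$ summing to one with $\lambda_j(u_0)=\sum_\pm\alpha_\pm\lambda_j(u_\pm)$. On $I_j$ the density $f_h$ is an affine function of $\lambda_j(u)$, so
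\begin{equation}\label{mix}
f_h(u_0,w,\cdot)=\sum_\pm\alpha_\pm f_h(u_\pm,w,\cdot).
\end{equation}
Let $q(x)$ and $p(x)$ be the winning probability and payment after the report $(u_0,w)$. For a density $g$, define
\[
V_g(u)=\int\big[uq(x)-p(x)\big]g(u,w,x)\,dx,\qquad\Gamma(g)=\sum_\pm\alpha_\pm V_g(u_\pm)-V_g(u_0).
\]
All three types have zero rent, so $V_{\tilde f}(u_0)=0$ and, by incentive compatibility, $V_{\tilde f}(u_\pm)\leq0$. Thus $\Gamma(\tilde f)\leq0$, and (\ref{near}) gives $\Gamma(f_h)<\sigma^2$.

On the other hand, let $Q(u)=\int q(x)f_h(u,w,x)\,dx$. This function is $K$-Lipschitz and at least $a/(2N)$. Let $m_l=\sum_\pm\alpha_\pm(u_\pm-u_0)^l$ for $l=1,2$. Since $\lambda_j$ is quadratic, the choice of weights gives $\lambda_j'(u_0)m_1=Mm_2$, so $m_1\geq Mm_2/2$. By (\ref{mix}),
\[
\Gamma(f_h)=\sum_\pm\alpha_\pm(u_\pm-u_0)Q(u_\pm)\geq m_1Q(u_0)-Km_2\geq\Big(\frac{Ma}{4N}-K\Big)m_2=m_2\geq\sigma^2.
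\]
This contradiction proves the claim.

By the claim, the set $\{u\in I_j:(u,w)\in E_N\}$ is covered by two intervals of length $2\sigma$. So $E_N$ has measure at most $\frac1{2N}+\frac{4\sigma}h=\frac1N$. The union of the sets (\ref{near}), over smooth priors $f$ and small $h$, is the required dense open set.

Finally, an auction with revenue $W(f)$ is efficient almost everywhere, so almost every type wins with positive probability. It also leaves almost every type with zero rent. On the residual set just constructed this is impossible.
\end{proof}

\section{Discussion}

For priors with at least two continuous derivatives, the gap between virtual and full extraction is confined to a closed, nowhere dense set. Outside that set the continuum model behaves like the finite one: an optimal auction exists, its payments are bounded, and it reveals every type. A continuum of types therefore does not by itself explain information rents in smooth models. Our results do not impose budget balance or uniqueness of equilibrium, and the bound on payments depends on the prior.

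The difference between the two notions of extraction also determines how costly it is for the designer to be slightly unsure of beliefs. We illustrate this with the $\varepsilon$-contamination model, which Lopomo, Rigotti, and Shannon (2018) study with finitely many types.

\noindent{\bf Example 3: } Let $\pi$ be $C^2$, and suppose the designer knows only that the belief of type $t$ lies in
\[
\Pi_\varepsilon(t)=\{(1-\varepsilon)\pi(t)+\varepsilon\mu:\mu\in\Delta(S)\}.
\]
Let $\delta_v(\varepsilon)$ be the infimum of the numbers $\delta$ for which some menu satisfies
\[
v(t)-\eta\cdot c(t)\geq0\quad\mbox{and}\quad v(t)-\eta\cdot c(s)\leq\delta\qquad\forall s,t\in T,\ \forall\eta\in\Pi_\varepsilon(t).
\]
Then $\delta_v(\varepsilon)=O(\varepsilon)$ for every $v\in C^2(T)$ if and only if L\'evy independence holds.

To see this, suppose first that a menu bounded by $B$ fully extracts $v$. Lowering every payment by $2B\varepsilon$ shows that $\delta_v(\varepsilon)\leq4B\varepsilon$. Conversely, suppose $\delta=B\varepsilon$ is feasible for all small $\varepsilon$. Taking $s=t$ and letting $\mu$ range over point masses shows that $\sup c(t)-\inf c(t)\leq B$. Let $L$ be a finite deviation at $t$ with weights $w_j$. Since $L\pi$ has total mass zero,
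\[
Lv\leq L\pi\cdot c(t)+B\varepsilon\sum_jw_j\leq B\Vert L\pi\Vert+B\varepsilon\sum_jw_j.
\]
Letting $\varepsilon\to0$ gives (\ref{gain}). If this holds for every $v\in C^2(T)$, then L\'evy independence follows as in the proof of Theorem 2. \hfill$\diamondsuit$

\section{Appendix}

The proof of Lemma 5 combines polynomial approximation with Maurey's sampling argument (Pisier, 1981). This way of bounding the entropy of a convex hull is known; see Ball and Pajor (1990) and, for smoothly parametrized sets, Siegel and Xu (2024). The additional point here is that the singular factor $|s-t|^{-2}$ in (\ref{taylor}) does not change the exponent when $r>2$.

\noindent{\bf Proof of Lemma 5:} All constants are independent of $t$. Fix $t\in T$ and a small $\eta>0$.

\emph{Step 1.} We construct a subspace $V\subseteq H$ of dimension at most $C\eta^{-d/r}$ such that every point of $G_t$ is within $C\eta$ of $V$.

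For $a\in T$, let $V_a$ be the span of the partial derivatives of $F$ at $a$ of orders $0,\ldots,\lfloor r\rfloor$. Its dimension is bounded, and by Taylor's formula
\begin{equation}\label{local}
{\rm dist}(F(s),V_a)\leq C|s-a|^r.
\end{equation}
Let $\delta_j=2^{-j}\sqrt d$. For each $j\geq0$ with $\delta_j^{r-2}>\eta$, set $h_j=(\eta\delta_j^2)^{1/r}$, so that $h_j<\delta_j$. The shell $\{s\in T:\delta_j/2<|s-t|\leq\delta_j\}$ has an $h_j$-net with at most
\[
C(\delta_j/h_j)^d=C\eta^{-d/r}\delta_j^{\,d(1-2/r)}
\]
points. Since $r>2$, these numbers sum to at most $C\eta^{-d/r}$. Let $V$ be the sum of $V_t$ and the spaces $V_a$ for all points $a$ of these nets.

The space $V$ contains $F(t)$ and the first and second derivatives of $F$ at $t$. So we need only consider $R_\omega F$ for $\omega=(t,s,e)$ with $s\neq t$, and by (\ref{taylor}) its distance to $V$ is ${\rm dist}(F(s),V)/|s-t|^2$. If $s$ lies in one of the shells, this is at most $Ch_j^r/\delta_j^2=C\eta$ by (\ref{local}). Otherwise $|s-t|^{r-2}\leq\eta$, and (\ref{local}) with $a=t$ gives the same bound.

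\emph{Step 2.} Let $k=\lceil C\eta^{-d/r}\rceil\geq\dim V$ and $\varepsilon=\eta/\sqrt k$. Then $\varepsilon$ is of order $\eta^{(2r+d)/(2r)}$, and $k$ is of order $\varepsilon^{-2d/(2r+d)}$. We show that
\begin{equation}\label{cover}
\log{\cal N}(\aco G_t,C\varepsilon)\leq Ck\log(1/\varepsilon).
\end{equation}

Let $P$ be the orthogonal projection onto $V^\perp$. A point $y$ of the convex hull of $G_t\cup(-G_t)$ is the mean of a random element of that set. Let $Y_1,\ldots,Y_k$ be independent copies of this element. By Step 1,
\[
{\rm E}\,\Big\Vert Py-\frac1k\sum_lPY_l\Big\Vert^2\leq\frac{C\eta^2}k=C\varepsilon^2.
\]
So $Py$ is within $C\varepsilon$ of the average of $k$ points of $P(G_t\cup(-G_t))$.

Since $r>2$, $D^2F$ is H\"older continuous, and hence so is $\omega\mapsto R_\omega F$ on $\Omega$. Thus $G_t\cup(-G_t)$ has an $\varepsilon$-net with at most $\varepsilon^{-C}$ points. It follows that $Py$ is within $C\varepsilon$ of one of at most $\varepsilon^{-Ck}$ fixed points. The component $y-Py$ lies in a ball of bounded radius in $V$, which has an $\varepsilon$-net with at most $(C/\varepsilon)^k$ points. Combining the two nets and passing to the closure gives (\ref{cover}).

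\emph{Step 3.} It remains to take the union over $t$. Let $0<|t-t'|=\tau<1$ and $(t,s,e)\in\Omega_t$. If $|s-t|\leq\sqrt\tau$, this point is within $C\sqrt\tau$ of $(t',t',e)$. Otherwise it is within $C\sqrt\tau$ of $(t',s,(s-t')/|s-t'|)$. So $\Omega_t$ is H\"older continuous in $t$ for the Hausdorff metric. The same is then true of $G_t$ and of $\aco G_t$. Hence $Z$ lies within $\varepsilon$ of the union of $\aco G_t$ over at most $\varepsilon^{-C}$ values of $t$, and the lemma follows from (\ref{cover}). \qed

The last proof adapts the construction behind Grothendieck's lemma that a compact subset of a Banach space lies in the closed convex hull of a null sequence.

\noindent{\bf Proof of Theorem 5(ii):} Let $\beta>0$ be small, and let ${\cal K}\subseteq C^r_0$ be compact, with $\Vert g\Vert_{C^r}\leq\beta/2$ for all $g\in{\cal K}$. We construct $f$ such that, for every $g\in{\cal K}$, $f+g$ is a prior for which no auction with bounded payments attains the full surplus. By the note after Definition 1, this proves the result. Constants $C$ do not depend on $\beta$ or ${\cal K}$.

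Regard functions on $\Theta$ as maps from the type of bidder 1 into $C(S)$. Let $t$ be the center of $T$ and $e$ the first unit vector. For a $C^r$ map $\varphi$ on $T$, let $\Lambda'\varphi=\partial_1\varphi(t)$ if $r\geq1$, and $\Lambda'\varphi=0$ otherwise. Let $\Lambda_0\varphi=\frac12\partial_1^2\varphi(t)$ if $r=2$, and $\Lambda_0\varphi=0$ otherwise. For $0<h\leq\frac14$, let
\[
\Lambda_h\varphi=h^{-r}\big[\varphi(t+he)-\varphi(t)-h\Lambda'\varphi\big].
\]
The operators $\Lambda_h:C^r(\Theta)\to C(S)$ are uniformly bounded, and $\Lambda_hg\to\Lambda_0g$ as $h\to0$ for smooth $g$. Since smooth functions are dense, this convergence holds uniformly on ${\cal K}$.

Fix a smooth function $\chi$ on $\R^d$, supported within distance $\frac14$ of $e$, with $\chi(e)=1$ and $\int\chi=0$. We recursively define compact sets $X_k\subseteq C(S)$ whose elements have norm at most $\beta_k=4^{-k}\beta$. Start with $X_0=\{\Lambda'g+\Lambda_0g:g\in{\cal K}\}$.

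Given $X_k$, choose a finite set $Y_k$ of smooth functions on $S$, with sup norm at most $2\beta_k$, such that every point of $X_k$ is within $\beta_{k+1}/2$ of $Y_k$. For each $y\in Y_k$ in turn, choose $h=h(k,y)\leq\frac14$, less than half of every value chosen before, and so small that:
\begin{itemize}
\item[(a)] $\Vert\Lambda_hg-\Lambda_0g\Vert_\infty\leq\beta_{k+1}/2$ for all $g\in{\cal K}$;
\item[(b)] the function $b_{k,y}(s,x)=-2^{k+1}h^r\chi((s-t)/h)\,y(x)$ has $C^r$ norm at most $C2^{-k}\beta$.
\end{itemize}
Condition (b) holds for small $h$ because, by (\ref{interp}), the norm is at most $C2^k(\Vert y\Vert_\infty+h\Vert y\Vert_{C^2})$. Let $X_{k+1}$ consist of all points
\begin{equation}\label{rec}
w-y+2^{-k-1}\big(\Lambda_{h(k,y)}g-\Lambda_0g\big)
\end{equation}
with $w\in X_k$, $y\in Y_k$, $\Vert w-y\Vert_\infty\leq\beta_{k+1}/2$, and $g\in{\cal K}$. This set is compact, and by (a) its elements have norm at most $\beta_{k+1}$.

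The functions $b_{k,y}$ have disjoint supports and integral zero. A finite sum of functions with disjoint supports has $C^r$ norm at most a fixed multiple of the largest of their norms. So the series
\[
f=1+\sum_{k\geq0}\sum_{y\in Y_k}b_{k,y}
\]
converges in $C^r$, and $\Vert f-1\Vert_{C^r}\leq C\beta$. Each term of the sum vanishes near $t$, so
\[
\Lambda'f=0\qquad\mbox{and}\qquad\Lambda_{h(k,y)}f=-2^{k+1}y.
\]

Now fix $g\in{\cal K}$ and let $F=f+g$. For small $\beta$, $F$ is a prior and $F\geq\frac12$. Start from $w_0=\Lambda'g+\Lambda_0g$. Given $w_k\in X_k$, pick $y_k\in Y_k$ within $\beta_{k+1}/2$ of it, set $h_k=h(k,y_k)$, and define $w_{k+1}\in X_{k+1}$ by (\ref{rec}). Then
\[
w_{k+1}=w_k+2^{-k-1}\big(\Lambda_{h_k}F-\Lambda_0g\big)
\]
and $w_k\to0$. Summing over $k$ gives, in $C(S)$,
\begin{equation}\label{hidden}
\Lambda'F+\sum_{k\geq0}2^{-k-1}\Lambda_{h_k}F=0.
\end{equation}

Suppose an auction with bounded payments has revenue $W(F)$. Almost every type has zero rent, and $U_1(s,t')$ is continuous in $s$. So $U_1(s,t')\leq0$ for all $s$ and $t'$. Choose types $t_l\to t$ that have zero rent and for which $q_1(t_l,\cdot)$ is efficient almost everywhere. Let $c$ be a weak$^*$ limit point in $L^\infty(S)$ of the functions $p_1(t_l,\cdot)-t_l^1q_1(t_l,\cdot)$. Let $E\subseteq S$ be the set on which all other bidders have values below $\frac12$, and define
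\[
\varphi(s)=\int c(x)F(s,x)\,dx,\qquad Q(s)=\int_EF(s,x)\,dx\geq2^{-n}.
\]
Passing to the limit in $U_1(s,t_l)\leq0$ and $U_1(t_l,t_l)=0$ gives
\[
\varphi(s)\geq\Big(s^1-\frac12\Big)Q(s)\quad\forall s\in T,\qquad\varphi(t)=0.
\]

If $r<1$, then $\Lambda'\varphi=0$ and $\Lambda_h\varphi>0$ for every $h>0$. If $r\geq1$, the first order condition at the interior point $t$ gives $\Lambda'\varphi=Q(t)\geq2^{-n}$, and
\[
\Lambda_h\varphi\geq h^{1-r}\big(Q(t+he)-Q(t)\big)\geq-h^{2-r}\Vert\partial_1F\Vert_\infty\geq-C\beta.
\]
In both cases $\Lambda'\varphi+\sum_k2^{-k-1}\Lambda_{h_k}\varphi>0$, provided $\beta$ was chosen small enough. But integrating (\ref{hidden}) against $c$ shows that this number is zero. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{.05in}

Ball, K. and A. Pajor (1990): ``The Entropy of Convex Bodies with `Few' Extreme Points,'' in \emph{Geometry of Banach Spaces}, Cambridge University Press.

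Caillaud, B., R. Guesnerie, and P. Rey (1992): ``Noisy Observation in Adverse Selection Models,'' \emph{Review of Economic Studies}, 59.

Chen, Y.-C. and S. Xiong (2013): ``Genericity and Robustness of Full Surplus Extraction,'' \emph{Econometrica}, 81.

Courr\`ege, P. (1965): ``Sur la forme int\'egro-diff\'erentielle des op\'erateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum,'' \emph{S\'eminaire Brelot--Choquet--Deny}, 10.

Cr\'emer, J. and R. McLean (1985): ``Optimal Selling Strategies under Uncertainty for a Discriminating Monopolist when Demands Are Interdependent,'' \emph{Econometrica}, 53.

Cr\'emer, J. and R. McLean (1988): ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions,'' \emph{Econometrica}, 56.

Gizatulina, A. and M. Hellwig (2017): ``The Generic Possibility of Full Surplus Extraction in Models with Large Type Spaces,'' \emph{Journal of Economic Theory}, 170.

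Heifetz, A. and Z. Neeman (2006): ``On the Generic (Im)Possibility of Full Surplus Extraction in Mechanism Design,'' \emph{Econometrica}, 74.

Hunt, B., T. Sauer, and J. Yorke (1992): ``Prevalence: A Translation-Invariant `Almost Every' on Infinite-Dimensional Spaces,'' \emph{Bulletin of the American Mathematical Society}, 27.

Lopomo, G., L. Rigotti, and C. Shannon (2018): ``Uncertainty and Robustness of Surplus Extraction,'' arXiv:1811.01320.

Lopomo, G., L. Rigotti, and C. Shannon (2021): ``Detectability, Duality, and Surplus Extraction,'' arXiv:1905.12788, version of August 2021.

McAfee, R. P. and P. Reny (1992): ``Correlated Information and Mechanism Design,'' \emph{Econometrica}, 60.

Miller, N., J. Pratt, R. Zeckhauser, and S. Johnson (2007): ``Mechanism Design with Multidimensional, Continuous Types and Interdependent Valuations,'' \emph{Journal of Economic Theory}, 136.

Pisier, G. (1981): ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

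Rahman, D. (2012): ``Surplus Extraction on Arbitrary Type Spaces,'' working paper, University of Minnesota.

Riordan, M. and D. Sappington (1988): ``Optimal Contracts with Public Ex Post Information,'' \emph{Journal of Economic Theory}, 45.

Siegel, J. and J. Xu (2024): ``Sharp Bounds on the Approximation Rates, Metric Entropy, and $n$-Widths of Shallow Neural Networks,'' \emph{Foundations of Computational Mathematics}, 24.

\endgroup

\end{document}
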